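# On wavelet reconstructions from Fourier samples: exponential growth of the worst-case stable sampling ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Hansen and Poon proved that $N$ coefficients in a compactly supported orthonormal wavelet basis can be stably recovered from the $\mathcal O(N)$ lowest Fourier samples. They also found a threshold for the number of samples per coefficient below which stability is impossible, and showed that Daubechies wavelets attain it. We study the factor $\rho$ by which the true threshold of a general wavelet exceeds this value, when complete scales are reconstructed. For real wavelets of support length $a$ we prove that $\log_2\rho\le a/4+\mathcal O(\sqrt a)$. For all large $a$ we construct real wavelets of support length at most $a$ with $\log_2\rho\ge 0.2497a$. With a recent preprint theorem on primes having $2$ as a primitive root, or under the generalized Riemann hypothesis, the construction matches the upper bound, and the worst case is $\rho=2^{a/4+\mathcal O(\sqrt a)}$. For complex wavelets the exponent doubles. Finally, for each $r\ge1$ and all large $a$ we construct real $C^r$ wavelets with $\log_2\rho\ge ca/(r\log a\log\log a)$. The lower bounds apply to every method that recovers finite wavelet expansions exactly with bounded condition number.

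## 1. Introduction

In magnetic resonance imaging and related applications, a function is measured through its Fourier transform but is best represented in wavelets. The cost of passing from one system to the other is the number of Fourier samples needed per wavelet coefficient. This paper determines how large that cost can be for a wavelet with a filter of given length.

### 1.1 The stable sampling ratio

Consider an orthonormal wavelet supported on $[0,a]$, and the lowest Fourier samples on a grid of spacing $\epsilon$. Adcock, Hansen and Poon [1] proved three facts about this problem.

- Generalized sampling recovers $N$ coefficients stably from $\mathcal O(N)$ samples.
- With a sampling ratio below $1/(\epsilon a)$, every *perfect* method, meaning one that is exact on the reconstruction space, is exponentially ill-conditioned.
- For Daubechies wavelets and complete scales, the ratio $1/(\epsilon a)$ suffices.

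The constant in the first statement comes from a compactness argument and is not estimated. One might hope that the third statement holds for all wavelets, at least up to a moderate factor and if a large condition number is accepted. We show that it does not.

### 1.2 Main results

Write the smallest ratio compatible with bounded condition numbers as $\rho/(\epsilon a)$, so that $\rho=1$ for Daubechies wavelets. Our first result is the bound $\rho\le2^{a/4+\mathcal O(\sqrt a)}$ for all real wavelets. Our second is a family of real wavelets with $\rho\ge2^{(1-1/p)a/4-\mathcal O(p)}$, for any prime $p$ having $2$ as a primitive root. For instance, there is a real orthonormal wavelet with at most $106$ filter coefficients for which $\rho>2.5\times10^6$. Our third result is that $\rho$ can be almost exponential in $a$ for wavelets of any fixed finite smoothness.

A large $\rho$ occurs when the low-pass filter has modulus one along a long orbit of $x\mapsto2x$. Counting the zeros of a real filter allows such an orbit to have about $a/2$ points, whereas counting its free parameters suggests $a/4$. The main difficulty is to exclude exceptional filters that solve the overdetermined equations in between. We show that their orbits would be algebraic, and rule them out using Galois conjugation and Dobrowolski's bound for the Mahler measure.

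### 1.3 Related works

Generalized sampling and its optimality were developed in [2, 3]. The linear rate of [1] has been extended to two dimensions [4] and to nonuniform samples [5, 6], and fast algorithms are given in [7]. These works treat a fixed wavelet. To our knowledge, they provide neither an upper bound for $\rho$ in terms of $a$ alone nor examples showing how fast it can grow.

The finiteness of $\rho$ is closely tied to the compact set in Cohen's orthonormality criterion [8], [9, §6.3]. Viewing a filter as a weight on backward orbits of the doubling map is also classical; see [10, 11]. Our exponential examples are perturbations of dilated Daubechies filters, which are standard examples of the failure of Cohen's criterion. Playing a height upper bound against a Dobrowolski-type lower bound is a familiar strategy in diophantine geometry [12].

### 1.4 Outline

Section 2 fixes the setting, and Section 3 gives a small explicit example. The results are stated in Section 4 and proved in Sections 5–8.

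## 2. Generalized sampling

We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. Outside Section 5, $c$ and $C$ are positive absolute constants which may change from line to line.

### 2.1 The reconstruction and sampling spaces

We use the setting of [1]. A *scaling function of length $a$* is the generator $\phi$ of an orthonormal multiresolution analysis for which $[0,a]$ is the smallest interval containing the support. Then $a$ is an odd integer. Let $\psi$ be the associated wavelet, supported in $[0,a]$. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, define $\psi_{j,k}$ likewise, and let
$$\mathcal T_{N_R}=\operatorname{span}\big(\{\phi_{0,k}:|k|<a\}\cup\{\psi_{j,k}:0\le j<R,\ -a<k<2^ja\}\big).$$
This space has dimension $N_R=2^Ra+(R+1)(a-1)$. It lies in the span of the $\phi_{R,k}$, and it contains $\phi_{R,k}$ for $0\le k\le(2^R-1)a$ [1, Lemma 5.1].

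Let $I\supseteq[1-a,2a-1]$ be an interval of length $1/\epsilon$. Let $P_M$ be the orthogonal projection onto the span of $\sqrt\epsilon\,e^{2\pi i\epsilon l\cdot}\chi_I$, $-\lfloor M/2\rfloor\le l<\lceil M/2\rceil$. For $N=N_R$, set
$$C_{N,M}=\inf_{f\in\mathcal T_N,\ \|f\|=1}\|P_Mf\|,\qquad \Theta(N;\theta)=\min\{M:C_{N,M}>1/\theta\}.$$
Generalized sampling has condition number $1/C_{N,M}$, and no perfect method using the same samples has a smaller one [3], [1, §2]. We study the *critical ratio*
$$\eta_*(\phi)=\inf_{\theta>1}\ \limsup_{R\to\infty}\frac{\Theta(N_R;\theta)}{N_R}.$$

### 2.2 Filters

Let $m_0$ be the low-pass filter, so that $\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi)$. Put $P=|m_0|^2$ and $T=2P-1$. Then
$$|\hat\phi(\xi)|^2=\prod_{j\ge1}P(2^{-j}\xi).\tag{1}$$
Call a real trigonometric polynomial $T$ on $\mathbb T$ *admissible* if
$$|T|\le1,\qquad T(0)=1,\qquad T(x+\tfrac12)=-T(x),$$
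and the set $E=\{x:T(x)=1\}$ contains no cycle of $x\mapsto2x$ other than $\{0\}$.

Cohen's criterion and the Fejér–Riesz theorem give the following correspondence [9, Chapter 6]. A scaling function of length $a$ has an admissible $T$ of degree $a$, which is even if $\phi$ is real. Conversely, every admissible $T$ arises in this way, and $\phi$ may be taken real if $T$ is even. The zeros of $1-T$ have even order, so $|E|\le a$. The zero set of $P$ is $E+\frac12$.

Since $\sum_k|\hat\phi(\xi+k)|^2=1$ everywhere, we may define
$$\rho(\phi)=2\sup_{\xi\in\mathbb R}\ \min\{|\xi+k|:k\in\mathbb Z,\ \hat\phi(\xi+k)\ne0\}.$$
This number is finite by compactness, and it is at least $1$. We shall see that $\eta_*(\phi)=\rho(\phi)/(\epsilon a)$.

## 3. An example

With $v=\cos2\pi x$, let
$$P(x)=\frac{(1+v)(2-3v)^2(9v^2+3v+4)}{32}=\frac12+\frac{81v^5-45v^3-20v}{32}.$$
Then $P\ge0$, $P(x)+P(x+\frac12)=1$, and $E=\{0,\pm x_0\}$, where $\cos2\pi x_0=-\frac23$ and $x_0=0.366\ldots$. The number $x_0$ is irrational because $-\frac43$ is not an algebraic integer. Hence $P$ belongs to a real scaling function of length $5$.

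Now $P(x_0-\frac12)=0$, so $\hat\phi$ vanishes at $2x_0-1=-0.267\ldots$. Every other point congruent to this one modulo $1$ has modulus at least $2x_0$. Therefore $\rho(\phi)\ge4x_0>1.46$. The Daubechies threshold thus fails already for a filter with six coefficients.

## 4. Main results

The link between $\rho$ and sampling is a routine refinement of the arguments in [1].

**Proposition 4.1.** *Let $\phi$ be a scaling function of length $a$, let $\lambda>0$, and put $M_R=\lceil\lambda2^R/\epsilon\rceil$.*

*(i) If $\lambda>\rho(\phi)$, then $\liminf_{R\to\infty} C_{N_R,M_R}>0$.*

*(ii) If $\lambda<\rho(\phi)$, then $C_{N_R,M_R}=\mathcal O(1/N_R)$.*

*In particular, $\eta_*(\phi)=\rho(\phi)/(\epsilon a)$.*

Thus below this ratio the condition number of every perfect method grows at least linearly in $N_R$. From now on we put $\nu=2$ when considering real scaling functions, and $\nu=1$ when complex ones are allowed.

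### 4.1 The worst-case ratio

**Theorem 4.2.** *Every scaling function of length $a$ (real, if $\nu=2$) satisfies*
$$\log_2\rho(\phi)\le\frac a{2\nu}+3\sqrt a+C\log(a+2).$$

**Theorem 4.3.** *Let $p$ be an odd prime such that $(\mathbb Z/p\mathbb Z)^\times$ is generated by $2$ if $\nu=1$, or by $2$ and $-1$ if $\nu=2$. For every integer $K\ge1$ there is a scaling function (real, if $\nu=2$) of length at most $2Kp-1$, whose wavelet has $K$ vanishing moments, such that*
$$\rho(\phi)\ge\frac2p\,2^{K(p-1)/\nu}.$$

The example in Section 1.2 is the case $\nu=2$, $p=53$, $K=1$. To let $p$ grow with the length, we use the following statement.

> **(A)** For all sufficiently large $x$, some prime in $(x,2x)$ has $2$ as a primitive root.

Hooley [13] proved (A) under the generalized Riemann hypothesis. The recent preprint [14] gives, unconditionally, at least $cx/(\log x)^2$ such primes. Only part (ii) below uses (A).

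**Corollary 4.4.** *Let $\rho_\nu(a)$ be the supremum of $\rho(\phi)$ over scaling functions (real, if $\nu=2$) of length at most $a$.*

*(i) We have*
$$\frac{0.999}{2\nu}<\liminf_{a\to\infty}\frac{\log_2\rho_\nu(a)}a\le\limsup_{a\to\infty}\frac{\log_2\rho_\nu(a)}a\le\frac1{2\nu}.$$

*(ii) Given (A), we have $\log_2\rho_\nu(a)=\dfrac a{2\nu}+\mathcal O(\sqrt a)$.*

*Proof.* The upper bounds follow from Theorem 4.2. Theorem 4.3 with $K=\lfloor(a+1)/(2p)\rfloor$ gives
$$\log_2\rho_\nu(a)\ge\Big(1-\frac1p\Big)\frac a{2\nu}-p-\log_2p.$$
For (i), take the prime $p=1019=2\cdot509+1$. Since $509$ is prime and $2$ is a quadratic nonresidue modulo $p$, the number $2$ is a primitive root. For (ii), take $p\in(\sqrt a,2\sqrt a)$. ∎

The constant $S_\theta$ in [1, Theorem 4.1] is at least $\rho(\phi)/2$ for every $\theta$. It must therefore be exponentially large in $a$ for some wavelets.

### 4.2 Smooth wavelets

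We make no regularity claim for the wavelets in Theorem 4.3. A different construction shows that no fixed finite smoothness restores a polynomial bound.

**Theorem 4.5.** *For every integer $r\ge1$ and all $a\ge a_0(r)$, there is a real scaling function $\phi\in C^r(\mathbb R)$ of length at most $a$ with*
$$\log_2\rho(\phi)\ge\frac{c\,a}{r\log a\,\log\log a}.$$

## 5. Proof of Proposition 4.1

In this section constants may depend on everything except $R$ and $f$. For $f=\sum_k\alpha_k\phi_{R,k}\in\mathcal T_{N_R}$, put $\Phi(\xi)=\sum_k\alpha_ke^{-2\pi ik\xi}$. Then $\hat f(2^R\xi)=2^{-R/2}\Phi(\xi)\hat\phi(\xi)$, and
$$\|P_Mf\|^2=\frac\epsilon{2^R}\sum_l\big|(\Phi\hat\phi)(\epsilon l2^{-R})\big|^2,\tag{2}$$
where $l$ runs over the $M$ sampled indices.

(i) If $a=1$, then $\phi$ is the Haar function and the claim is contained in [1, Theorem 4.5]. Let $a>1$. Choose a smooth function $0\le h\le1$ which is compactly supported in $(-\lambda/2,\lambda/2)$ and equals $1$ on $[-\rho/2,\rho/2]$. The continuous periodic function $\sum_k|(h\hat\phi)(\xi+k)|^2$ has no zeros, so it has a minimum $\gamma^2>0$. Define $g$ by $\hat g=h(2^{-R}\cdot)\hat f$. Then $\|g\|\ge\gamma\|f\|$.

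The $1/\epsilon$-periodization of $g$ has Fourier coefficients $\sqrt\epsilon\,\hat g(\epsilon l)$. For large $R$ its norm on $I$ is therefore at most $\|P_{M_R}f\|$. It follows that
$$\|P_{M_R}f\|\ge\gamma\|f\|-2\sum_{n\ne0}\|g\|_{L^2(I+n/\epsilon)}.$$
It remains to show that the sum is $o(\|f\|)$, uniformly in $f$. Note that $g$ is the convolution of $f$ with a Schwartz approximate identity of width $2^{-R}$. Split $f=f_0+f_1$ orthogonally, with $f_0\in\mathcal T_{N_1}$. The function $f_1$ is supported in $[(1-a)/2,(3a-1)/2]$, at a fixed positive distance from the complement of $I$. Its contribution is $o(\|f\|)$ by the decay of the kernel. The same applies to $f_0$ for $|n|\ge2$. For $n=\pm1$, use the fact that the approximate identity converges in operator norm on the fixed finite-dimensional space $\mathcal T_{N_1}\subset L^2(I)$.

(ii) Choose $\xi_0$ and $\lambda'>\lambda$ such that $\hat\phi$ vanishes at every point of $\xi_0+\mathbb Z$ in $[-\lambda'/2,\lambda'/2]$. Since $\hat\phi$ is entire, on this interval
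$$|\hat\phi(\xi)|\le C|1-e^{-2\pi i(\xi-\xi_0)}|.$$
For large $R$ the interval contains all the points occurring in (2).

Let $n=2^R-1$ and $\alpha_k=e^{2\pi ik\xi_0}\min\{k,n-k\}$ for $0\le k\le n$, with all other $\alpha_k$ zero. Then $f\in\mathcal T_{N_R}$ and $\|f\|^2\ge cn^3$. The polynomial $\Psi=(1-e^{-2\pi i(\cdot-\xi_0)})\Phi$ has at most $n+2$ consecutive frequencies, with coefficients of modulus at most $1$. By the large sieve inequality [15], the sum of $|\Psi|^2$ over a $\delta$-separated subset of $\mathbb T$ is at most $(n+2+1/\delta)\|\Psi\|^2_{L^2(\mathbb T)}$. Apply this with $\delta=\epsilon2^{-R}$ on boundedly many intervals of length $\frac12$. Then (2) gives $\|P_{M_R}f\|^2\le Cn$, which proves (ii).

The formula for $\eta_*$ follows because $C_{N,M}$ is nondecreasing in $M$ and $N_R\sim2^Ra$. ∎

## 6. Proof of Theorem 4.2

We first bound the number of points that one orbit can have in $E$. The theorem is deduced at the end of the section.

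Write $T(x)=\tau(e^{2\pi ix})$. The Laurent polynomial $\tau$ has only odd exponents, all in $[-a,a]$, and $\tau(1/z)=\tau(z)$ if $\nu=2$. Let $Z=\{e^{2\pi ix}:x\in E\}$. Since $T$ attains its maximum on $E$,
$$\tau(z)=1,\qquad\tau'(z)=0,\qquad\tau(-z)=-1\qquad(z\in Z).\tag{3}$$
In particular $-1\notin Z$, and distinct points of $Z$ have distinct squares.

Call a list of points on the unit circle *simple* if they are distinct, none equals $1$, and, when $\nu=2$, no two are inverse to each other. Put
$$d=\Big\lceil\frac{a+1}{2\nu}\Big\rceil .$$

### 6.1 Two algebraic lemmas

**Lemma 6.1.** *Suppose that a field automorphism $\sigma$ of $\mathbb C$ maps a simple list $z_1,\dots,z_d\in Z$ into $Z$. Then $\tau(\sigma z)=1$ whenever $\tau(z)=1$.*

*Proof.* Let $\tau^\sigma$ be obtained by applying $\sigma$ to the coefficients of $\tau$. By (3), the difference $\tau^\sigma-\tau$ vanishes to second order at each $\sigma z_i$, and also at each $1/\sigma z_i$ if $\nu=2$. These are $\nu d$ distinct points of $Z$, so their squares are distinct. But $\tau^\sigma-\tau=z^{-a}q(z^2)$ with $\deg q\le a<2\nu d$. Hence $\tau^\sigma=\tau$, and $\tau(\sigma z)=\sigma(\tau(z))$ for all $z\neq0$. ∎

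For a nonzero algebraic number $z$, let $\mu(z)$ be the logarithm of the Mahler measure of its minimal polynomial over $\mathbb Z$. We use three known facts.

- **(M1)** If $z$ is a root of a nonzero Laurent polynomial with integer coefficients $\Delta_k$, then $\mu(z)\le\log\sum_k|\Delta_k|$ [16, §1.6].
- **(M2)** We have $\mu(z^2)=2\mu(z)$ if $\mathbb Q(z^2)=\mathbb Q(z)$, and $\mu(z^2)=\mu(z)$ otherwise. This holds because $\mu(z)$ is the degree of $z$ times its logarithmic Weil height, and squaring doubles the height [16, §§1.5–1.6].
- **(M3)** If $z$ has degree $D$ and is not a root of unity, then $\mu(z)\ge c(\log(D+2))^{-3}$. This is a weak form of Dobrowolski's theorem [17].

**Lemma 6.2.** *Suppose that $w^{e_0},\dots,w^{e_d}$ is a simple list in $Z$, where the $e_i$ are integers in $[1,4^a]$. Then $w$ is algebraic of degree at most $\exp(Ca)$, and $\mu(w)\le Ca\log(a+2)$.*

*Proof.* Let $\mathcal E=\{e_i\}$ if $\nu=1$ and $\mathcal E=\{\pm e_i\}$ if $\nu=2$. Then $2|\mathcal E|\ge a+2$. With $X$ an indeterminate, consider the linear system
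$$\sum_ku_kX^{ke}=0,\qquad\sum_kk\,u_kX^{ke}=0\qquad(e\in\mathcal E),\tag{4}$$
where $k$ runs over $0$ and the odd integers in $[-a,a]$. There are $a+2$ unknowns $u_k$.

We claim that (4) has no nonzero solution over $\mathbb Q(X)$. Otherwise it has a solution in $\mathbb Q[X]$ whose entries do not all vanish at $X=1$. The polynomial $z^a\sum_ku_k(X)z^k$ is then divisible by $\prod_{e\in\mathcal E}(z-X^e)^2$. This divisor is monic in $z$, so the quotient has coefficients in $\mathbb Q[X,X^{-1}]$, and we may set $X=1$. It follows that $\sum_ku_k(1)z^k$ vanishes to order at least $a+2$ at $z=1$. Thus $\sum_kk^ju_k(1)=0$ for $0\le j\le a+1$. This is a nonsingular Vandermonde system, so every $u_k(1)$ is zero, a contradiction.

Hence the matrix of (4) has a nonzero minor $\Delta\in\mathbb Z[X,X^{-1}]$ of order $a+2$. The exponents of $\Delta$ have modulus at most $(a+2)a4^a$, and the moduli of its coefficients sum to at most $(a+2)!\,a^{a+2}$. At $X=w$, the coefficients of $\tau-1$ form a nonzero solution of (4), by (3). Therefore $\Delta(w)=0$. This bounds the degree of $w$, and (M1) bounds $\mu(w)$. ∎

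### 6.2 Orbits on which the filter has modulus one

**Proposition 6.3.** *Let $w,w^2,w^4,\dots,w^{2^{J-1}}$ be a simple list with $J\le2a$. Suppose that every root of unity of odd order in the list belongs to $Z$. Then at most $d+C\log(a+2)$ members of the list belong to $Z$.*

*Proof.* Let $z_1,\dots,z_F$ be the members that lie in $Z$, in their order of appearance. We may assume that $F\ge d+2$. For $i\le F-d$, Lemma 6.2 applies to $z_i,\dots,z_{i+d}$, which are powers of $z_i$. So $z_i$ is algebraic, with
$$[\mathbb Q(z_i):\mathbb Q]\le \exp(Ca),\qquad\mu(z_i)\le Ca\log(a+2)\qquad(i\le F-d).\tag{5}$$
We also have
$$\mathbb Q(z_i^2)=\mathbb Q(z_i)\qquad(i\le F-d).\tag{6}$$
If not, some automorphism of $\mathbb C$ fixes $z_i^2$ and sends $z_i$ to $-z_i$. It fixes $z_{i+1},\dots,z_{i+d}$, so Lemma 6.1 gives $\tau(-z_i)=1$, contrary to (3).

**Case 1: $z_1$ is not a root of unity.** Each $z_{i+1}$ is obtained from $z_i$ by squaring one or more times. By (6) and (M2), we have $\mu(z_{i+1})\ge2\mu(z_i)$ for $i\le F-d$. Then (5) and (M3) give
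$$2^{F-d-1}\,ca^{-3}\le2^{F-d-1}\mu(z_1)\le\mu(z_{F-d})\le Ca\log(a+2).$$
Hence $F\le d+C\log(a+2)$.

**Case 2: $z_1$ is a root of unity.** By (6), its order is not divisible by $4$. So $z_2$ and all later members of the original list have odd order. They all lie in $Z$ by hypothesis, whence $z_{i+1}=z_i^2$ for $2\le i<F$.

Since $z_2$ has odd order, there is an automorphism $\sigma$ with $\sigma z_2=z_2^2$. It maps $z_2,\dots,z_{d+1}$ to $z_3,\dots,z_{d+2}\in Z$. By Lemma 6.1, $\tau(z_2^{2^k})=1$ for all $k\ge0$. Thus $E$ contains a cycle other than $\{0\}$, which contradicts admissibility. So this case does not occur. ∎

### 6.3 The proof

Fix $\xi\in\mathbb T$. We must find a real number congruent to $\xi$, of controlled size, at which $\hat\phi$ is nonzero. Since $\hat\phi(0)\ne0$, assume that $\xi\ne0$.

A *chain of length $j$* is a sequence $x_0=\xi,x_1,\dots,x_j$ in $\mathbb T$ with $2x_i=x_{i-1}$ and $P(x_i)>0$ for $1\le i\le j$. The values of $P$ at the two halves of a point sum to $1$. So every chain has one or two extensions by one point, and it has only one exactly when the new point lies in $E$.

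**Step 1: leaving the periodic points.** Some chain ends at a point that is not periodic under doubling. Indeed, a periodic point has exactly one periodic half. If all chains were made of periodic points, every extension would be unique, and the cycle of $\xi$ would lie in $E$.

Fix a shortest such chain $x_0,\dots,x_{j_0}$, where $j_0=0$ is allowed. By minimality, $x_1,\dots,x_{j_0-1}\in E$. For $j\ge j_0$, let $n_j$ be the number of its extensions to length $j$, and let $f_j$ be the number of these that end in $E$. Since $x_{j_0}$ is not periodic, all these extensions, of all lengths, have distinct nonperiodic endpoints. Hence
$$n_{j_0}=1,\qquad n_j\le n_{j+1}=2n_j-f_{j+1},\qquad\sum_jf_j\le a.\tag{7}$$
In particular $n_j\to\infty$. Let $J$ be the last index with $n_J\le\sqrt a$.

**Step 2: bounding $J$.** Take any extension $x_0,\dots,x_J$. If $i>j_0$ and $x_i\notin E$, then $n_i>n_{i-1}$. Allowing also for $i=j_0$, at most $\sqrt a$ of the points $x_1,\dots,x_J$ lie outside $E$. The periodic points among them have index below $j_0$, so they lie in $E$.

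The list $e^{2\pi ix_J},\dots,e^{2\pi ix_1}$ is simple. No $x_i$ is zero, because $\xi\ne0$. Suppose that $1\le i<j\le J$ and $x_i=\pm x_j$, with the minus sign allowed only if $\nu=2$. Then $x_j$ is periodic, so $j<j_0$. Its cycle consists of $x_{i+1},\dots,x_j$, together with their negatives in the case of the minus sign. This cycle lies in $E$, which is impossible.

In particular $J\le|E|+\sqrt a\le2a$. Proposition 6.3 now gives
$$J\le d+\sqrt a+C\log(a+2).$$

**Step 3: reaching the origin.** For $j>J$ we have $n_j>\sqrt a$. By (7), at most $2\sqrt a$ such indices satisfy $f_{j+1}\ge n_j/2$. For all the others, $n_{j+1}\ge\frac32n_j$. Thus $n_{J'}>a$ for some
$$J'\le J+2\sqrt a+C\log(a+2).$$

Represent the $n_{J'}$ endpoints by real numbers $x\in[-\frac12,\frac12]$. The sets $\{2^{-i}x\bmod1:i\ge1\}$ are pairwise disjoint, again because $x_{j_0}$ is not periodic. As $P$ has at most $a$ zeros, one of these sets contains none. For that $x$, formula (1) and the estimate $1-P(y)=\mathcal O(y^2)$ give $\hat\phi(2^{J'}x)\ne0$. Moreover $2^{J'}x\equiv\xi$ and $|2^{J'}x|\le2^{J'-1}$. The bound on $J'$ is independent of $\xi$, and the theorem follows. ∎

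## 7. Proof of Theorem 4.3

Both of our constructions rest on the following observation.

**Lemma 7.1.** *If $x,2x,\dots,2^{L-1}x\in E$, then $\rho(\phi)\ge2^{L+1}|x|_{\mathbb T}$.*

*Proof.* Regard $x$ as real and let $\xi=2^Lx$. Suppose that $k$ is $2^i$ times an odd number, with $i<L$. Then $2^{-i-1}(\xi+k)\equiv2^{L-i-1}x+\frac12$ is a zero of $P$, so $\hat\phi(\xi+k)=0$ by (1). The remaining $k$ are multiples of $2^L$, and for these $|\xi+k|\ge2^L|x|_{\mathbb T}$. ∎

We also need the odd polynomial
$$B_K(t)=c_K\int_0^t(1-s^2)^{K-1}ds,$$
with $c_K$ chosen so that $B_K(1)=1$. It has degree $2K-1$ and increases on $[-1,1]$, and $1-B_K$ has a zero of order exactly $K$ at $1$. The Daubechies filters correspond to $T(x)=B_K(\cos2\pi x)$. Since $c_K\le K$ and $1-s^2\le2(1+s)$,
$$\tfrac12(1+B_K(t))\le\min\{1,2(1+t)\}^K\qquad(|t|\le1).\tag{8}$$

*Proof of Theorem 4.3.* Put $a=2Kp-1$ and $L=K(p-1)/\nu$. For real $t$, form a list $X_t$ of $Kp$ points. It consists of $0$ repeated $K$ times, the points $2^j(1/p+t)$ for $0\le j<L$, and, if $\nu=2$, the negatives of the latter. By the hypothesis on $p$, the list $X_0$ contains each point of $p^{-1}\mathbb Z/\mathbb Z$ exactly $K$ times. Let
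$$\Pi_t(x)=\prod_{y\in X_t}\sin^2\pi(x-y),$$
which is a trigonometric polynomial of degree $Kp$.

Let $\mathcal P_n$ be the space of real trigonometric polynomials of degree at most $n$. Let $\mathcal W\subset\mathcal P_a$ consist of those with only odd frequencies. Consider the linear map
$$\mathcal W\times\mathcal P_{Kp-1}\to\mathcal P_a,\qquad(T,G)\mapsto T+\Pi_tG.$$
Both sides have dimension $4Kp-1$. At $t=0$ the map is injective. Indeed, if $T=-\Pi_0G$ lies in $\mathcal W$, then it vanishes to order $2K$ at all $2p$ points $j/p$ and $j/p+\frac12$. Since $4Kp>2a$, this forces $T=0$.

For small $t$, the equation
$$T_t+\Pi_tG_t=1$$
therefore has a unique solution, which depends continuously on $t$. At $t=0$ the solution is $T_0(x)=B_K(\cos2\pi px)$ and $G_0=(1-T_0)/\Pi_0$. The nonnegative functions $1-T_0$ and $\Pi_0$ have the same real zeros with the same multiplicities, so $G_0>0$ on $\mathbb T$.

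Choose an irrational $t>0$ so small that $G_t>0$ and $1/p+t<\frac12$. Then $T_t\le1$, with equality exactly on $X_t$. Also $T_t\ge-1$, because $T_t(x+\frac12)=-T_t(x)$. The only rational point of $X_t$ is $0$, so $T_t$ is admissible. If $\nu=2$, then $\Pi_t$ is even, and so is $T_t$ by uniqueness.

The function $P=(1+T_t)/2$ vanishes to order $2K$ at $\frac12$, which gives $K$ vanishing moments. Lemma 7.1 with $x=1/p+t$ gives $\rho(\phi)\ge2^{L+1}/p$. ∎

## 8. Proof of Theorem 4.5

We construct a long, well-separated orbit and a filter which equals one on it. We then show that a backward orbit must either settle near the origin or repeatedly meet small values of the filter. By (1), this forces $\hat\phi$ to decay.

Throughout, $n$ is larger than a suitable absolute constant, and
$$m=\lceil\log_2n\rceil+3,\qquad L=2^{n-2},\qquad\delta=2^{-n-m-1}.$$
A bar denotes the complement of a binary word.

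### 8.1 The orbit

The next lemma adapts the Euler circuit construction of de Bruijn sequences [18].

**Lemma 8.1.** *There is a binary sequence $\omega_1\omega_2\ldots$ such that:*

*(i) it begins with $0^m11$, and $\omega_3\omega_4\ldots$ has no $m-1$ consecutive equal digits;*

*(ii) the words $W_j=\omega_{j+1}\ldots\omega_{j+n}$ and $\overline{W_j}$, for $0\le j\le L$, are all distinct.*

*Proof.* Let $\mathcal A$ be the set of words of length $n-1$ with no $m-2$ cyclically consecutive zeros. Then $|\mathcal A|\ge2^{n-1}(1-n2^{2-m})\ge L$. Regard each word as a directed edge from its prefix to its suffix of length $n-2$. Since $\mathcal A$ is closed under rotation, in-degrees equal out-degrees. Rotating by one place, or changing a final $0$ to $1$, leads to an edge of $\mathcal A$ that shares a vertex with the original. So every edge is connected to $1^{n-1}$, and there is an Euler circuit.

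Traverse the circuit repeatedly, starting from a word that begins with $0^{m-3}10$. This gives a sequence whose windows of length $n-1$ all lie in $\mathcal A$, and whose first $L$ windows are distinct. Let $\omega_3\omega_4\ldots$ have this sequence as its successive differences modulo $2$, and put $\omega_1=\omega_2=\omega_3=0$. Then (i) holds. Two words have the same differences only if they are equal or complementary, which gives (ii) for $j\ge2$. The words $W_0$ and $W_1$ are distinguished by their initial runs, of lengths $m$ and $m-1$. ∎

Put $x_j=0.\omega_{j+1}\omega_{j+2}\ldots$ in binary, so that $x_j\equiv2^jx_0$. Call the words $W_j$ and $\overline{W_j}$ with $1\le j\le L$ *guided*. Define $\beta(W_j)=\omega_j$ and $\beta(\overline{W_j})=1-\omega_j$ for these words. For every other word $W$ of length $n$, let $\beta(W)$ be its first digit.

For $y=0.b_1b_2\ldots$ not a dyadic rational, set
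$$u(y)=\begin{cases}1,&b_1=\beta(b_2\ldots b_{n+1}),\\-1,&\text{otherwise.}\end{cases}$$
This function is constant on dyadic intervals of length $2^{-n-1}$. It is even and satisfies $u(y+\frac12)=-u(y)$. It equals $1$ on $X=\{\pm x_j:0\le j<L\}$, and also for $|y|_{\mathbb T}<2^{-m}$. We set $u(0)=1$ and $u(\frac12)=-1$.

Call $y$ *clear* if $b_{n+2},\dots,b_{n+m+1}$ are not all equal. A clear point is at distance at least $\delta$ from $2^{-n-1}\mathbb Z$. Let
$$Y=\{0,\tfrac12\}\cup X\cup(X+\tfrac12),\qquad U=\{y:|y|_{\mathbb T}\le2^{-m-1}\}.$$
By Lemma 8.1, the points of $X\cup(X+\frac12)$ are clear and have distinct first $n+1$ digits. Hence $Y$ is $\delta$-separated. Among these points only $\pm x_0$ begin with $m$ equal digits, and $x_0\ge3\cdot2^{-m-2}$. Hence $Y\setminus\{0\}$ is at distance at least $2^{-m-2}$ from $U$.

### 8.2 The filter

**Lemma 8.2.** *There is an even real trigonometric polynomial $S$ of degree at most $C/\delta$, with $|S|\le1$ and $S(y+\frac12)=-S(y)$, such that:*

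*(i) $S=u$ on $Y$;*

*(ii) $|S-u|\le\frac18$ at clear points;*

*(iii) $1-S\le2^{-L-1}$ on $U$.*

*Proof.* Let $F_D(y)=\big(\sin\pi Dy/(D\sin\pi y)\big)^2$, so that $0\le F_D(y)\le\min\{1,(2D|y|_{\mathbb T})^{-2}\}$. Take $D=A/\delta$, where $A$ is a large absolute integer, and put
$$Q=F_D\,(F_{2^{m+2}})^L.$$
Then $\deg Q\le2D$, $Q(0)=1$, and $0\le Q\le F_D$. Also $Q(y)\le4^{-L}$ for $|y|_{\mathbb T}\ge2^{-m-2}$. Bernstein's inequality gives $\int Q\ge c/D$. Consequently $G=(u*Q)/\int Q$ satisfies
$$|G|\le1,\qquad|G-u|\le C/A\ \text{ at clear points},\qquad|G-1|\le CD4^{-L}\ \text{ on }U.$$

Next choose real numbers $\gamma_y$ so that
$$H=G+\sum_{y\in Y}\gamma_yQ(\cdot-y)$$
equals $u$ on $Y$. Since $Y$ is $\delta$-separated, the matrix $(Q(y-y'))_{y,y'\in Y}$ has unit diagonal and off-diagonal row sums at most $C/A^2$. So the $\gamma_y$ exist, are unique, and satisfy $|\gamma_y|\le C/A$. By uniqueness, $H$ has the two symmetries of $u$. Separation also gives $|H-G|\le C/A$. Fix $A$ so that $|H|\le2$ everywhere and $|H-u|\le\frac14$ at clear points.

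On $U$, the terms with $y\ne0$ contribute at most $CL4^{-L}$ in total. The equation $H(0)=1$ then gives $|\gamma_0|\le C(D+L)4^{-L}$. Hence $|H-1|\le2^{-L}$ on $U$ for large $n$.

Finally, put $S=(3H-H^3)/2$. This odd cubic maps $[-2,2]$ into $[-1,1]$, and
$$1-S=\tfrac12(1-H)^2(2+H)\le2(1-H)^2.$$
All the assertions follow. ∎

Let $w=\min\{1,2(1+S)\}$. Bernstein's inequality for $S''$ gives
$$w(y)\le C\delta^{-2}|y-y'|_{\mathbb T}^2\qquad\text{whenever }S(y')=-1.\tag{9}$$

**Lemma 8.3.** *If $\xi$ is not a dyadic rational, $J\ge1$ and $\frac14\le2^{-J}\xi<\frac12$, then*
$$\prod_{j=1}^Jw(2^{-j}\xi)\le2^{-(J-2L)/(3m)}.$$

*Proof.* Let $y_j=2^{-j}\xi\bmod1$. Step $j$, from $y_{j-1}$ to $y_j$, prefixes one binary digit. Call the step *correct* if $u(y_j)=1$, that is, if the new digit is the one prescribed by $\beta$. Call a point *absorbed* if its first $m$ digits are equal.

Consider consecutive correct steps from any starting point. They repeat the leading digit until the first $n$ digits form a guided word. So within $m-1$ steps the point is absorbed or begins with a guided word. From $W_i$ the leading word runs through $W_{i-1},\dots,W_0$, at which stage the point is absorbed, and the same holds for complements. An absorbed point never begins with a guided word, so each further correct step lengthens its initial run by one. Hence the point $y$ reached after $k$ correct steps has the following properties.

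- **(a)** If $y$ is absorbed, its initial run has length at least $k-L$.
- **(b)** If $y$ is not absorbed, then $k<L+m$. If moreover $k\ge m$, then $y$ shares its first $n+k-m$ digits with $x_i$ or $-x_i$ for some $1\le i\le L$.

Cut the steps $1,\dots,J$ after each incorrect step. The final string of correct steps has length less than $L+m$, by (b), because $y_J$ begins with $01$. Every other block consists of $k\ge0$ correct steps followed by an incorrect step $j$. There are three kinds of such blocks.

**Case 1: $y_{j-1}$ is absorbed.** Then $y_j\in U+\frac12$, and $|y_j-\frac12|_{\mathbb T}\le2^{L-k}$ by (a). Lemma 8.2(iii) and (9) give
$$w(y_j)\le\min\{2^{-L},C\delta^{-2}4^{L-k}\}\le2^{-(k+1+n)/5}.$$
Here we use the first bound if $k\le4L$. Otherwise we use the second, together with $C\delta^{-2}\le2^L$.

**Case 2: $y_{j-1}$ is not absorbed and $y_j$ is clear.** Then $w(y_j)\le\frac14$ by Lemma 8.2(ii). If $k\ge m$, then by (b) the point $y_j$ is within $2^{m-n-k}$ of one of $\pm x_{i-1}+\frac12$, where $S=-1$. So (9) gives $w(y_j)\le C4^{2m-k}$. Using the first bound for $k\le5m$ and the second otherwise,
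$$w(y_j)\le2^{-(k+1)/(3m)}.$$

**Case 3: $y_{j-1}$ is not absorbed and $y_j$ is not clear.** If $j>n$, then $y_{j-n-1}$ is absorbed. One of the steps $j-n,\dots,j-1$ therefore leads from an absorbed point to a point that is not absorbed, and that step ends a block of Case 1. So every block of Case 3 lies within the first $n$ steps, or within the $n$ steps following a block of Case 1.

Adding up the lengths, we obtain
$$J\le\sum_{\text{Case 1}}(k+1+n)+\sum_{\text{Case 2}}(k+1)+n+L+m.$$
Since $n+m\le L$ and $w\le1$, the lemma follows. ∎

### 8.3 The proof

Let $K=6m(r+2)$ and $T=B_K(S)$. Then $T$ is even, $|T|\le1$, $T(0)=1$ and $T(y+\frac12)=-T(y)$. Also $w=1$ wherever $T=1$.

Every cycle other than $\{0\}$ contains a point $x\in[\frac14,\frac12)$ which is not a dyadic rational. If $T=1$ on such a cycle, then Lemma 8.3 fails for $\xi=2^Jx$ and $J>2L$. Hence $T$ is admissible. Let $\phi$ be a corresponding real scaling function.

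By (8), we have $P\le w^K$. Formula (1) and Lemma 8.3, together with continuity and evenness of $|\hat\phi|$, give
$$|\hat\phi(\xi)|=\mathcal O(|\xi|^{-r-2})\qquad(|\xi|\to\infty).$$
Therefore $\phi\in C^r(\mathbb R)$. Since $T=1$ on $X$, Lemma 7.1 gives
$$\log_2\rho(\phi)\ge L+1+\log_2x_0\ge L-m\ge2^{n-3}.$$

The length of $\phi$ is at most $CK/\delta\le C_1r2^nn\log n$, with $C_1$ absolute. Given $a\ge a_0(r)$, take the largest $n$ for which $C_1r2^nn\log n\le a$. Then $n\le\log_2a$ and $2^n\ge ca/(r\log a\log\log a)$, which proves the theorem. ∎

## 9. Conclusions and future work

The stable sampling rate is linear for every compactly supported orthonormal wavelet, but its best constant can be exponentially large in the support length. This remains so for any perfect method, however large a fixed condition number is tolerated. For real wavelets the exponent lies between $0.2497$ and $1/4$, and given (A) it equals $1/4$. The sharp threshold found in [1] for Daubechies wavelets therefore does not follow from orthonormality, compact support and any fixed finite smoothness.

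Several questions remain. We do not know whether the logarithmic loss in Theorem 4.5 is necessary, or whether the error term $\mathcal O(\sqrt a)$ in Corollary 4.4 can be reduced. Our lower bounds concern the lowest frequencies, as in [1], and say nothing about sampling sets adapted to the wavelet. Finally, in higher dimensions a filter can vanish on a curve, so the counting in Section 6 does not apply. The worst-case ratio for nonseparable wavelets will need a different argument.
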